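# Throughput Maximization under a Network-Wide Energy Constraint in the Plane: A Constant Factor for Bounded Link and Weight Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—A wireless link draws device power whenever it is switched on, however little traffic it carries. This turns throughput maximization under a network-wide energy budget into a mixed-integer problem. We ask what can be achieved in polynomial time, with orthogonal channels, node power limits and any number of sessions. For nodes in the plane with a common transmission range, we give a randomized $O(\kappa\omega)$-approximation. Here $\kappa$ compares the wideband rate of the strongest link with the full-power rate of the weakest, and $\omega$ is the number of factor-two classes occupied by the session weights. When both are bounded, the factor is a constant, whatever the size, density or budget of the network. The main tool is a new routing theorem. In an undirected planar graph with unit capacities, a fractional routing of value $F$ and average path length $D$ can be rounded to $\Omega(F)$ paths of length $O(D)$ with congestion 6. We also prove limits. In the plane, a fixed power of $\kappa$ is NP-hard to achieve for large $\kappa$, and there is no approximation scheme even for identical links unless P = NP. On arbitrary directed graphs with $n$ nodes and bounded $\kappa$, the best factor is $\Theta(\log n/\log\log n)$, unless NP has randomized algorithms running in time $n^{O(\log\log n)}$.**

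***Index Terms*—Total network energy, device power, network throughput, approximation algorithms, disjoint paths, planar graphs.**

## I. Introduction

An operator with a fixed energy budget must decide which links to switch on, how much power to give them, and how to route the traffic. Jiang, Shi, Hou, Lou and Sherali [1] formulated this problem and identified device power as the source of its difficulty. Their method reaches any prescribed accuracy, but it solves a mixed-integer linear program and has no polynomial bound on its running time. This leaves two questions: (i) How close to the optimal throughput can an efficient algorithm come? (ii) Does the answer get worse as the network grows?

Earlier work on total energy mostly fixes the demands and minimizes the energy. Scheduling approaches [2], [3] do not face the on/off decision caused by device power. In wired networks with start-up costs and polynomial power curves, polylogarithmic factors are known [4], [5]. For the problem of [1], the natural polynomial-time method is randomized rounding [6]. It overloads some nodes by a factor of order $\log n/\log\log n$, and node power limits then force the rates down by the same factor.

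In planar graphs, Chekuri, Khanna and Shepherd [7] showed that a constant fraction of a fractional flow can be routed integrally with constant congestion. Séguin-Charbonneau and Shepherd [8] reduced the congestion to 2. These results give no bound on path lengths. An energy budget needs such a bound, because every hop draws device power. Recent work does control lengths in planar network design [10], [11], but without capacities. We know of no earlier result that keeps the number of paths, their congestion and their lengths all within constant factors in planar graphs.

This paper makes the following contributions.

- First, we prove such a result for undirected planar graphs (Theorem 1). We cluster the faces, using the flow as the metric of the dual graph. The cluster boundaries form a cheap backbone that can carry most of the flow.
- Second, we obtain an $O(\kappa\omega)$-approximation for the problem of [1] when the nodes lie in the plane and have a common range (Theorem 2). Above an explicit budget threshold, one linear program gives the throughput-energy curve within the same factor (Corollary 1).
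- Third, we show that the polynomial dependence on $\kappa$ and the use of geometry are both necessary, under standard complexity assumptions (Theorems 3 and 4). For networks in the plane with bounded $\omega$, the best achievable factor is therefore $\kappa^{\Theta(1)}$ for large $\kappa$, independently of $n$.

Several ingredients are borrowed. We use [8] and the planar decompositions of [12], [13] as black boxes. Treating planar congestion as distance in the dual graph is an established idea [14], [15], and backbones are central to [4], [5].

Section II gives the model, and Section III develops the algorithm. Section IV treats the throughput-energy curve. Section V proves the lower bounds, and Section VI concludes.

## II. Network Model

### A. Power, Capacity and Routing

We use the model of [1]. The network is a directed graph with $n$ nodes, and its links use orthogonal channels. Link $l$ has an on/off variable $y_l\in\{0,1\}$, a transmission power $p_l\ge0$, and capacity

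$$c_l(p_l)=B_l\log_2\Big(1+\frac{p_lh_l}{\eta B_l}\Big),$$

where $B_l$ is its bandwidth, $h_l$ its gain, and $\eta$ the noise density. Each active link also draws the device power $P_d$. The power constraints are

$$p_l\le y_lP_{\max},\qquad \sum_{l\text{ leaving }i}p_l\le P_{\max},\qquad \sum_l(p_l+y_lP_d)\le P_{\rm net}.\tag{1}$$

Each session $f$ has a source $s(f)$, a destination $d(f)$ and a weight $w(f)>0$. Its rate $r(f)$ may be split over any number of paths, and the total rate on link $l$ may not exceed $c_l(p_l)$. Problem **OPT** is to maximize the throughput $\sum_f w(f)r(f)$.

A *session path* $q$ is a simple path from the source of a session to its destination. It has $|q|$ hops and the weight $w(q)$ of its session. Every node of $q$ except the last *transmits on* $q$. We assume that every session has a path.

### B. Plane Networks and Their Parameters

In a *plane network*, the nodes are points of $\mathbb R^2$, and a link exists exactly when its ends are within the transmission range. We scale this range to 1. The density is unrestricted, and gains and bandwidths may differ between links. Table I defines our parameters.

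**TABLE I. Notation.**

| Symbol | Definition |
|---|---|
| $r_{\max}$ | $P_{\max}\max_l h_l/(\eta\ln2)$ |
| $r_{\min}$ | $\min_l c_l(P_{\max})$ |
| $\kappa$ | $r_{\max}/r_{\min}$ |
| $\omega$ | Number of distinct values of $\lfloor\log_2w(f)\rfloor$ |
| $K$ | $P_{\rm net}/(P_d+P_{\max})$, the hop budget |
| $m_f$ | Fewest hops in a path of session $f$ |

The weights in the experiments of [1] give $\omega\le3$. For identical links with full-power SNR $\sigma$, we have $\kappa=\sigma/\ln(1+\sigma)$. If path loss is capped at a reference distance, then $\kappa$ is bounded in terms of the hardware and the propagation law. Under an uncapped power law, it also depends on the smallest distance between nodes.

Concavity of $c_l$ and the bound $\ln(1+u)\le u$ give

$$\frac{p}{P_{\max}}\,r_{\min}\le c_l(p)\le\frac{p}{P_{\max}}\,r_{\max}\qquad(0\le p\le P_{\max}).\tag{2}$$

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

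## III. A Polynomial-Time Solution for Plane Networks

We first relax OPT to a flow problem with node capacities and a hop budget. We then prove the planar routing theorem and transfer it to plane networks, whose links may cross. Finally, we assign powers to the resulting paths.

### A. A Flow Relaxation

Consider values $z_q\ge0$ on session paths such that

$$\sum_{q:\ i\text{ transmits on }q}z_q\le1\quad\text{for every node }i,\qquad\sum_q|q|\,z_q\le K.\tag{3}$$

Linear objectives over (3) can be optimized in polynomial time, using link variables and flow decomposition.

**Lemma 1:** Take any feasible solution of OPT, and let $z_q$ be the rate on path $q$ divided by $r_{\max}$. Then $z$ satisfies (3), and $\sum_q|q|z_q\le\sum_lp_l/P_{\max}$.

**Proof** Let $x_l$ be the total of $z$ on link $l$. By (1) and (2), $x_l\le p_l/P_{\max}\le y_l$. This gives the node constraints and the last claim. It also gives $(P_{\max}+P_d)x_l\le p_l+y_lP_d$, and summing over links proves the hop constraint. □

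**Lemma 2:** Suppose that a family of session paths has at most $K$ hops in total, and that each node transmits on at most $\chi$ of them. Then OPT has a feasible solution in which each path has rate $r_{\min}/\chi$.

**Proof** Give power $jP_{\max}/\chi$ to a link used by $j$ paths. By (2), its capacity is at least $jr_{\min}/\chi$. Each node uses power at most $P_{\max}$. At most $K$ links are active, and each consumes at most $P_d+P_{\max}$. □

Small budgets need a separate argument. For each session with $m_fP_d<P_{\rm net}$, put

$$\theta_f=\min\Big\{1,\ \frac{P_{\rm net}-m_fP_d}{m_fP_{\max}}\Big\}.$$

Let $V$ be the largest value of $w(f)\theta_f$, or zero if there is no such session.

**Lemma 3:** A single path achieves throughput at least $Vr_{\min}$. Moreover, for $z$ as in Lemma 1, every set $\mathcal Q$ of paths satisfies

$$\sum_{q\in\mathcal Q}w(q)z_q\le V\Big(1+\sum_{q\in\mathcal Q}z_q\Big).$$

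**Proof** For the first claim, use power $\theta_fP_{\max}$ on each link of a shortest path of the maximizing session, and apply (2).

For the second, let $T=\sum_lp_l$. If $z_q>0$ for a path of session $f$, then at least $m_f$ links are active, so $0<T\le P_{\rm net}-m_fP_d$. Hence $1/\theta_f\le1+|q|P_{\max}/T$, and

$$w(q)z_q\le V\big(z_q+|q|z_qP_{\max}/T\big).$$

Sum over $\mathcal Q$ and apply the last claim of Lemma 1. □

### B. Short Paths in Planar Graphs

In this subsection, $G$ is an undirected planar multigraph with edge lengths $\lambda_e\ge0$ and a list of terminal pairs. The two terminals of a pair are distinct. A *fractional routing* puts flow on paths joining the pairs, with at most one unit on each edge and at most one unit for each pair. Its *value* is the total flow.

We use two published results.

**Fact 1** ([8]; with congestion 4, [7])**:** Given a fractional routing of value $F$ in a planar graph, one can connect $\Omega(F)$ pairs in polynomial time by paths that use each edge at most twice.

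**Fact 2** ([13], strengthening [12])**:** There is an absolute constant $\beta$ with the following property. Given a planar graph with positive edge lengths $\mu_e$, one can sample in polynomial time a partition of its vertices into clusters. Every cluster induces a subgraph of diameter at most 1, and each edge $e$ joins different clusters with probability at most $\beta\mu_e$.

The next lemma shows how a shallow forest in the dual graph lets us reroute flow. We identify each edge with its dual edge.

**Lemma 4:** Let $G$ be a connected loopless plane graph with edge loads $x_e\ge0$. Let $\Phi$ be a rooted spanning forest of its dual, in which every path to a root has total load at most 1. Put $G'=G-\Phi$.

(a) The load of each edge of $\Phi$ can be moved to a path in $G'$ with the same ends, so that each edge of $G'$ receives additional load at most 2.

(b) An edge of $G'$ whose two sides lie in the same tree of $\Phi$ is a bridge of $G'$.

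**Proof** (a) For $e\in\Phi$, let $X_e$ be the set of faces in the subtree below $e$. The edges with exactly one side in $X_e$ form a subgraph of $G$ in which all degrees are even. This subgraph contains $e$ and no other edge of $\Phi$. It therefore contains a cycle through $e$ whose other edges lie in $G'$. Move the load of $e$ onto those edges.

An edge $g$ receives this load only if one of its sides lies in $X_e$. In that case, $e$ lies on the path from that side to its root. The two such root paths have total load at most 2.

(b) The edge and the tree path between its sides form a cycle of the dual, possibly a loop. This cycle is an edge cut of $G$, and the given edge is its only member in $G'$. □

**Theorem 1:** Suppose that an undirected planar graph has a fractional routing of value $F>0$ whose flow-weighted average path length is at most $D$. Given this routing, one can find in expected polynomial time paths for $\Omega(F)$ pairs such that every path has length $O(D)$ and every edge is used at most 6 times.

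**Proof** Discard all paths longer than $2D$. At least half of the flow remains. After renaming $F$ and $D$, we may thus assume that every flow path has length at most $D$. Delete all edges, vertices and pairs that carry no flow.

*Step 1: Find a small set of roots.* Greedily choose a maximal family of vertex-disjoint flow paths. If it has at least $F/16$ members, output it. Otherwise, take one vertex from each member to form a set $R$. Then

$$|R|<F/16.\tag{4}$$

Every flow path meets a member of the family, so every terminal is within distance $2D$ of $R$.

*Step 2: Move the terminals to anchors.* Take a shortest-path forest rooted at $R$. Let each flow path place its flow value as mass on each of its two ends. The total mass is $2F$. Call a forest edge *heavy* if the mass below it exceeds 1, and *light* otherwise. Let $A$ be the set of heavy edges.

Every forest edge above a heavy edge is heavy. The lowest heavy edges have disjoint subtrees, so there are at most $2F$ of them. Each lies on a terminal's path to its root, which has length at most $2D$. Hence

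$$\lambda(A)\le4FD.\tag{5}$$

From each terminal, follow light edges upward as far as possible. Call this path the terminal's *feeder*, and call its upper end the terminal's *anchor*. A feeder has length at most $2D$ and may be empty. Each anchor is a root or is joined to one by heavy edges.

Extend every flow path by its two feeders. This gives a flow on walks between anchors. A light edge gains load equal to the mass below it, which is at most 1. The new loads $x_e$ therefore satisfy

$$0<x_e\le2,\qquad\sum_e\lambda_ex_e\le5FD.\tag{6}$$

*Step 3: Build a backbone.* Embed each component of $G$ in the plane. Give its dual edges the lengths

$$\mu_e=\begin{cases}x_e+2,&e\in A,\\ x_e,&e\notin A.\end{cases}$$

Apply Fact 2 to these duals, and let $H$ be the set of edges that join different clusters. By (5) and (6),

$$\mathbb E\,\lambda(H)\le\beta\sum_e\lambda_e\mu_e\le13\beta FD.$$

Resample until $\lambda(H)\le26\beta FD$. This takes at most two trials in expectation. The *backbone* $G_0$ is the spanning subgraph with edge set $A\cup H$. It satisfies

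$$\lambda(G_0)=O(FD).\tag{7}$$

In each cluster, take a shortest-path tree from an arbitrary root. Let $\Phi$ be the union of these trees. Every root path has $\mu$-length at most 1, so its load is at most 1 and it contains no edge of $A$. Thus $G_0\subseteq G'=G-\Phi$.

By Lemma 4(a) and (6), the flow between anchors can be rerouted in $G'$ with load at most 4 on every edge. Shorten its walks to simple paths.

*Step 4: Keep the flow that stays in the backbone.* By Lemma 4(b), every edge of $G'$ outside $G_0$ is a bridge. Contracting the components of $G_0$ therefore turns $G'$ into a forest. Mark the vertices of this forest that contain anchors. At most $|R|$ are marked, because $A\subseteq G_0$.

Consider the union of all forest paths between marked vertices. Its leaves are marked, so it has fewer than $|R|$ vertices of degree at least 3. It splits into at most $2|R|$ segments whose inner vertices are unmarked and have degree 2.

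A flow path between different marked vertices traverses a whole segment, and each segment carries at most 4 units. By (4), these paths carry at most $8|R|<F/2$ in total. Discard them.

Every remaining path has both ends in one component of $G_0$. Since it is simple, it crosses no bridge outside $G_0$. Hence $G_0$ carries at least $F/2$ units between anchors, with load at most 4.

*Step 5: Round inside the backbone.* Group the terminals with nonempty feeders by the top edge of the feeder. Each group has one anchor and mass at most 1. Feeders of different groups are edge-disjoint.

For each group, attach two new leaves to its anchor in $G_0$. Move the group's sources to one leaf and its destinations to the other. Terminals with empty feeders stay where they are. The resulting graph is planar, and each new edge carries at most one unit. Dividing the flow by 4 gives a fractional routing of value at least $F/8$.

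Apply Fact 1 to this graph. It connects $k=\Omega(F)$ pairs and uses each edge at most twice. In particular, it selects at most four terminals from each group.

Replace the new leaf edges by the actual feeders. An edge of $G$ is now used at most twice in the backbone and at most four times by feeders, so the congestion is at most 6.

The backbone portions have total length at most $2\lambda(G_0)$. At least half of them have length at most $4\lambda(G_0)/k$, which is $O(D)$ by (7). Keep these. The feeders add at most $4D$ to each, and shortening the walks to simple paths completes the proof. □

### C. From Plane Networks to Planar Graphs

The link graph of a plane network may contain large cliques, and the capacities in (3) are on nodes. We now replace it by a grid with edge capacities.

Partition the plane into square cells of side $1/12$, and draw each link as a straight segment. Shift the grid so that no node lies on a grid line and no link passes through a cell corner. The following lemma is a thickened form of the well-known crossing property of unit disk graphs.

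**Lemma 5:** If two segments of length at most 1 meet a common cell, then an endpoint of one is within distance 1 of an endpoint of the other. Either segment may be a single point.

The proof is in the appendix.

**Lemma 6:** There are absolute constants $c_1,c_2,\chi>0$ with the following property. Let $z$ satisfy (3) in a plane network, with $F=\sum_qz_q>0$. In expected polynomial time, one can find at least $c_1F$ paths for sessions used by $z$. Each has at most $c_2K/F$ hops, and each node transmits on at most $\chi$ of them.

**Proof** For each common side $g$ of two cells, consider the links that cross $g$, ignoring directions. Choose a maximal matching $M_g$ among them.

Build a multigraph $\Gamma$ on the cells that meet a node or a link. Across each side $g$, place $|M_g|$ parallel edges, labelled by the links of $M_g$. For each node $v$, attach two leaves $v^+$ and $v^-$ to the cell containing $v$. Give every edge length 1. The graph $\Gamma$ is planar and has polynomial size.

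*Mapping the flow to $\Gamma$.* Remove the last hop from each session path. If the shortened path runs from $s(f)$ to $v$, assign it to a terminal pair $(s(f)^+,v^-)$ labelled by $f$. Map it to the walk that follows its segments from cell to cell. Each hop crosses at most 26 sides, so the total length of the mapped flow is at most $26K$.

Every node of a shortened path transmits on the original path. By (3), the shortened paths through any node carry at most one unit. The links at that node therefore carry at most two units, and each leaf edge carries at most one.

By maximality, every link crossing $g$ has an end among the $2|M_g|$ matched nodes. So the flow across $g$ is at most $4|M_g|$. Spread it evenly over the parallel edges, divide all flow by 4, and decompose each pair's flow into paths. We obtain a fractional routing in $\Gamma$ of value $F/4$ and average length at most $26K/F$.

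Theorem 1 now gives $\Omega(F)$ paths of length $O(K/F)$ with congestion 6.

*Mapping the paths back.* Consider such a path from $s(f)^+$ to $v^-$, and let $l_1,\dots,l_j$ be its edge labels. Consecutive members of the sequence

$$s(f),\ l_1,\ \dots,\ l_j,\ v$$

meet a common cell. Let $W$ consist of $s(f)$, $v$ and the ends of these links. By Lemma 5, $W$ induces a connected subgraph of the network. Also, $v$ has a link to $d(f)$. Hence session $f$ has a path with at most $2j+2=O(K/F)$ hops whose transmitters all lie in $W$.

A node $u$ belongs to at most one link of each matching $M_g$, and only for the $O(1)$ sides within distance 1 of $u$. Each corresponding edge of $\Gamma$ is used at most six times, as is each of the two leaf edges of $u$. Thus $u$ belongs to $O(1)$ of the sets $W$. □

### D. The Algorithm and Its Guarantee

Let class $j$ consist of the sessions with $2^j\le w(f)<2^{j+1}$.

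**Algorithm 1:**

1) Form the single-path solution of Lemma 3.
2) For each nonempty class $j$, maximize $\sum_qz_q$ over (3), using only that class. Let $F_j$ be the optimal value.
3) Whenever $F_j\ge c_2$, apply Lemma 6 and keep $\min\{\lceil c_1F_j\rceil,\lfloor F_j/c_2\rfloor\}$ of the paths. Assign powers and rates by Lemma 2.
4) Return the best solution formed.

**Theorem 2:** On every plane network and for every budget, Algorithm 1 runs in expected polynomial time. It always returns a feasible solution of OPT whose throughput is within a factor $O(\kappa\omega)$ of the optimum.

**Proof** In Step 3, the retained paths have at most $(F_j/c_2)(c_2K/F_j)=K$ hops in total, so Lemma 2 applies. There are $\Omega(F_j)$ of them. The returned throughput $U$ therefore satisfies

$$U\ge Vr_{\min},\qquad U=\Omega(2^jF_jr_{\min})\quad\text{whenever }F_j\ge c_2.\tag{8}$$

Apply Lemma 1 to an optimal solution. Its paths in class $j$ have total $z$-value at most $F_j$.

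- If $F_j\ge c_2$, they contribute at most $2^{j+1}F_jr_{\max}$ to the optimal throughput.
- If $F_j<c_2$, they contribute at most $(1+c_2)Vr_{\max}$, by Lemma 3.

By (8), each contribution is $O(\kappa U)$. There are $\omega$ classes. □

To output rational rates, replace $r_{\min}$ by a rational lower bound within a factor of 2.

## IV. The Throughput-Energy Curve

Let $\pi(P_{\rm net})$ be the optimal value of OPT. It is shown in [1] that this curve is nondecreasing and has a starting point and a saturation point. Device power can make it nonconcave. Define

$$\bar\pi(P_{\rm net})=r_{\max}\cdot\max\Big\{\sum_qw(q)z_q:\ z\ge0\text{ satisfies (3)}\Big\}.$$

This function is concave, because the budget enters (3) only through a right-hand side.

**Corollary 1:** We have $\pi\le\bar\pi$ at every budget. In a plane network, if $P_{\rm net}\ge(P_d+P_{\max})\max_fm_f$, then also

$$\bar\pi(P_{\rm net})\le O(\kappa\omega)\,\pi(P_{\rm net}).$$

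**Proof** Lemma 1 gives the first claim. For the second, the budget condition gives $\theta_f=1$ for all $f$, so $V=\max_fw(f)$. Split a solution defining $\bar\pi$ into weight classes. Class $j$ contributes at most $2^{j+1}F_jr_{\max}$, and at most $c_2Vr_{\max}$ if $F_j<c_2$. Now apply (8). □

In this range of budgets, time-sharing among configurations with average power $P_{\rm net}$ gains at most a factor $O(\kappa\omega)$ over one fixed configuration.

## V. Limits of Approximation

All lower bounds use unit session weights and the following radio. Rates are measured in nats. For a constant $0<\delta\le1/4$, set $P_{\max}=\eta=1$ and $P_d=1/\delta$. Give every link the bandwidth $\max_lh_l/\delta$. Then

$$(1-\delta)\,ph_l\le c_l(p)\le ph_l\qquad(0\le p\le1).\tag{9}$$

In particular, $\kappa\le\frac43\max_lh_l/\min_lh_l$.

### A. Plane Networks

We first show how to deploy a rooted tree in the plane. Each tree edge $e$ has three integer parameters: a width $n_e\ge1$, a gain $g_e\ge1$, and a number $Z_e\ge0$ of inner hops.

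Draw each tree vertex as a horizontal bar on the integer grid, above its descendants. Put the subtrees of its children in vertical strips at least 2 apart. Draw edge $e$ as a vertical segment with $Z_e+1$ interior grid points. Two distinct occupied points are then within range exactly when they are consecutive in the drawing.

At each bar point, place one private node for every session, with value $\max_eg_e$. At each interior point of $e$, place $n_e$ nodes with value $g_e$. The gain of a link is the smaller of the values of its ends. Coincident nodes can be moved slightly apart if the range is increased to 1.2.

Sources and destinations are private bar nodes. By (9), the deployment has two properties.

- **(T1)** The sessions whose ends are separated by $e$ have total rate at most $n_eg_e$. Indeed, all their traffic is transmitted by the nodes at the first interior point of $e$.
- **(T2)** If one of these sessions has positive rate, then at least $Z_e$ links between interior points of $e$ are active.

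**Theorem 3:** The following hold for plane networks with unit session weights.

(a) There is a constant $\gamma>0$ such that, for every sufficiently large $\kappa_0$, it is NP-hard to approximate OPT within $\kappa_0^\gamma$ on instances with $\kappa\le\kappa_0$.

(b) There is a constant $\epsilon>0$ such that it is NP-hard to approximate OPT within $1+\epsilon$, even when all links have the same gain and bandwidth and $\kappa\le2$.

**Proof** (a) We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, together with a set of allowed label pairs for each edge. By [16], [17], there is a constant $c>0$ such that the following is NP-hard for every fixed integer $t\ge1$. Given an instance with degrees at most $5^t$ and at most $7^t$ labels, distinguish whether some labelling satisfies all edges or every labelling satisfies at most a fraction $\sigma=2^{-ct}$.

Take $\delta=1/4$, and build the following tree. All widths are 1.

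- The root has a child $v$ for each vertex. Its edge has gain $\deg v$ and no inner hops.
- Each $v$ has a child $(v,a)$ for each label $a$. Its edge has gain $\deg v$ and $Z\deg v$ inner hops.
- Each edge $uv$, with $u$ on the left side, and each allowed pair $(a,b)$ give one session. Its source lies on a new leaf below $(u,a)$, whose edge has gain 1 and no inner hops. Its destination lies on the bar of $(v,b)$.

Set $P_{\rm net}=12Z|E|$. Here $\kappa\le\frac43\cdot5^t$.

Suppose that a labelling satisfies all edges. Route the $|E|$ corresponding sessions along the tree, using their private bar nodes. Give power $j/h_l$ to a link $l$ that carries $j$ sessions. Every node uses power at most 1, and (9) allows rate $3/4$ for each session.

This solution uses $2Z|E|$ inner links and at most $Z_0$ other links, where $Z_0$ is a polynomial bound independent of $Z$. Choose $Z=3Z_0$. The power consumed is at most $5(2Z|E|+Z_0)\le P_{\rm net}$. So throughput $3|E|/4$ is achievable.

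Now suppose that every labelling satisfies at most $\sigma|E|$ edges, and take any feasible solution. Call $(v,a)$ *open* if a session with positive rate crosses the edge above it. Let $t_v$ be the number of open labels of $v$. At most $3Z|E|$ links are active, so (T2) gives

$$\sum_vt_v\deg v\le3|E|.$$

Put $\tau=\sigma^{-1/3}$. By (T1), the sessions involving a vertex with $t_v>\tau$ have total rate at most

$$\sum_{v:\,t_v>\tau}\deg v\le3|E|/\tau.$$

Give every other vertex a uniformly random open label, if it has one. Each remaining session with positive rate has both its labels chosen with probability at least $1/\tau^2$. For different sessions of the same edge, these events are disjoint. Hence there are at most $\tau^2\sigma|E|$ such sessions, and each has rate at most 1 by (T1).

The throughput is therefore at most $4\sigma^{1/3}|E|$. The gap between the two cases is at least $\frac3{16}2^{ct/3}$. Choosing the largest $t$ with $\frac43\cdot5^t\le\kappa_0$ proves (a).

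(b) Maximum integral multicommodity flow in trees with edge capacities 1 and 2 is MAX SNP-hard [18]. It is thus NP-hard to approximate within some constant factor greater than 1 [19]. List each pair twice, so that each listed pair needs to carry at most one unit. Let $k$ be the optimum. The reduction tries every possible value of $k$.

Deploy the tree with unit gains, no inner hops, and widths equal to the capacities. For each pair, create a session whose source lies on a new leaf below one terminal and whose destination lies on the bar of the other. The new edge has width 1, gain 1 and $Z$ inner hops.

Let $Z_0$ bound the number of other links on a route along the tree. Set

$$Z=\lceil Z_0/\delta\rceil,\qquad P_{\rm net}=(1+1/\delta)\,k\,(Z+Z_0).\tag{10}$$

An optimal integral flow gives $k$ node-disjoint routes, each with rate $1-\delta$. In any feasible solution, (T2) allows at most $(1+\delta)^2k$ sessions to have positive rate. By (T1), each rate is at most 1.

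Suppose that a solution has at least a $1-\delta$ fraction of the optimal throughput, hence at least $(1-\delta)^2k$. Then at least $(1-2\delta)k$ sessions have positive rate. Their total shortfall from rate 1 is at most

$$(1+\delta)^2k-(1-\delta)^2k=4\delta k.$$

So at least $(1-14\delta)k$ sessions have rate above $2/3$. By (T1), a tree edge of capacity $u\in\{1,2\}$ is crossed by fewer than $3u/2$ of these sessions, and hence by at most $u$. They form a feasible integral flow. A sufficiently small constant $\delta$ proves (b). □

### B. Networks without Geometry

**Theorem 4:** On arbitrary directed graphs with arbitrary session weights, a randomized polynomial-time algorithm approximates OPT within $O(\kappa\log n/\log\log n)$ in expectation. Unless NP has randomized algorithms running in time $n^{O(\log\log n)}$, no polynomial-time algorithm achieves $o(\log n/\log\log n)$, even with unit weights, identical links and $\kappa\le2$.

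The proof is in the appendix. The upper bound is an application of randomized rounding [6], and the lower bound is a reduction from [20].

## VI. Conclusions

We have studied how well the energy-constrained throughput problem of [1] can be solved in polynomial time. For plane networks with bounded $\kappa$ and $\omega$, a constant fraction of the optimum is always achievable. The reason is that planar flows can be rounded while their value, congestion and length are all preserved up to constants. Under the stated complexity assumptions, this guarantee cannot be improved to an approximation scheme, and it fails on general directed graphs.

The results have limits. The constants are large, and we make no claim about numerical performance. The exponent of $\kappa$ is located only between $\gamma$ and 1. We have also not removed the factor $\omega$, although Theorem 4 allows it to be capped at $O(\log n/\log\log n)$. Removing it by this approach would need weighted versions of both Fact 1 and our backbone construction. For outerplanar graphs, a weighted counterpart of Fact 1 is given in [9].

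## Appendix

**Proof of Lemma 5** Translate the second segment by at most $\sqrt2/12<0.12$ so that the two segments share a point $o$. It suffices to find endpoints at distance at most $0.87$ after the translation.

Let $a$ and $b$ be the endpoints nearest to $o$ on the first and second segments. Both are within $1/2$ of $o$. If $|ao|+|bo|\le0.8$, we are done.

Otherwise $|bo|>0.3$, so both ends of the second segment are within $0.7$ of $o$. They lie in opposite directions from $o$, so one of them forms an angle of at most $90^\circ$ with $a$ at $o$. Its distance from $a$ is at most $\sqrt{0.5^2+0.7^2}<0.87$. □

**Proof of Theorem 4** *Upper bound.* Maximize $\sum_qw(q)z_q$ over (3), using only paths with at most $K/8$ hops. A layered copy of the network makes this a linear program of polynomial size. Let $L$ be its value.

Select each path independently with probability $z_q/8$. Let $\chi$ be the least integer with $\chi!\ge7n$, so that $\chi=O(\log n/\log\log n)$. Accept the sample if it meets the hypotheses of Lemma 2.

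Condition on a given path being selected. By Markov's inequality, the other selected paths have more than $7K/8$ hops with probability at most $1/7$. Some node transmits on at least $\chi$ of them with probability at most $n/\chi!\le1/7$. The sample is therefore accepted with probability at least $5/7$, and the expected throughput is $\Omega(Lr_{\min}/\chi)$.

In an optimal solution of OPT, the paths with more than $K/8$ hops have total $z$-value at most 8. By Lemmas 1 and 3, the optimum is at most $(L+9V)r_{\max}$. Return the better of the sampled solution and the single-path solution.

*Lower bound.* We use the following result of [20]. Consider directed graphs with $N$ vertices in which each terminal pair has a unique path. Let $k$ be the largest number of pairs whose paths are edge-disjoint. Under the stated assumption, there is a constant $a>0$ such that, for $1\le c\le a\log N/\log\log N$, no randomized polynomial-time algorithm routes $k/N^{a/c}$ pairs with congestion $c$.

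Create one network node for each arc. Link it to the nodes of the arcs that leave its head. For each terminal pair, add a private directed chain of $Z$ links. The chain starts at a new source, and its last node links to the arcs leaving the first terminal. Also add a destination that receives links from the arcs entering the second terminal.

Use unit gains, $\delta=1/4$, $Z_0=N+1$ and the parameters (10), trying every value of $k$. The number $n$ of nodes is polynomial in $N$.

For the correct $k$, throughput $3k/4$ is achievable. In any feasible solution, at most $25k/16$ sessions have positive rate, and each node transmits at total rate at most 1.

A $\rho$-approximate solution has throughput at least $3k/(4\rho)$. The sessions with rate below $1/(5\rho)$ contribute at most $5k/(16\rho)$. Hence at least $k/(3\rho)$ sessions have rate at least $1/(5\rho)$. Every route of a session visits all the arcs of that pair's unique path. The unique paths of these sessions therefore have congestion at most $5\rho$.

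If $\rho=o(\log n/\log\log n)$, take $c=\lfloor a\log N/\log\log N\rfloor$. For large $N$, we have $5\rho\le c$ and $3\rho\le\log N\le N^{a/c}$, which contradicts [20]. An algorithm whose guarantee holds only in expectation can be repeated, at the cost of a factor of 2 in $\rho$. □
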